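# Multiplexing Speeds Up PI Consensus by a Square Root, up to Logarithms, on Every Bounded-Degree Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplex PI control lets the proportional and integral actions use different weighted graphs. We determine what this freedom is worth when both layers are undirected, have gains at most one, and use only the links of a given graph with algebraic connectivity $\lambda\le1$. For integrator agents with constant disturbances, layers with proportional weights need a settling time of order $1/\lambda$, and no pair of layers settles faster than $1/(2\sqrt\lambda)$. We construct layers that attain the second bound within a polylogarithmic factor on every graph of bounded degree, and within an absolute constant on every tree. Up to the same factors, $\sqrt\lambda$ is also the largest size of heterogeneous linear node dynamics that such layers can always tolerate, for otherwise uncoupled agents with a comparably dissipative average.

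## 1 Introduction

Distributed integral action is a standard way to make a network of agents agree in spite of constant disturbances [1,2,3]. It is usually placed on the same weighted graph as the proportional action. Both the speed of the network and the amount of instability it is guaranteed to absorb are then governed by the algebraic connectivity of that graph, which is small in most large sparse networks.

Burbano and di Bernardo [4] proposed to give each action its own layer. Take $N$ agents with matrices $A_i$ and no open-loop coupling, and put
$$\Psi=\frac1N\sum_iA_i,\qquad \eta=\lambda_{\max}(\Psi+\Psi^T),\qquad \rho=\max_i\lambda_{\max}(A_i+A_i^T).$$
They proved consensus when $\eta<0$, the integral layer is connected, and the proportional Laplacian $L_P$ (gain included) satisfies
$$\lambda_2(L_P)>\frac12\Big(\frac{\mu}{N|\eta|}+\rho\Big),\tag{1}$$
where $\mu\ge0$ measures the spread of the $A_i$. This guarantee is the same whether or not the layers differ. Their simulations show that the integral layer does affect speed and stability, and they leave the size of the effect open.

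In this paper we show that the effect is a square root. Confine both layers to a graph $G$ with algebraic connectivity $\lambda\le1$, and bound every gain by one. For integrator agents, the best settling time then drops from order $1/\lambda$ to order $1/\sqrt\lambda$ when the layers may differ. This holds up to a factor polylogarithmic in $N$ on every graph of bounded degree, and up to a constant on every tree (Theorem 10).

The same designs handle heterogeneous agents. For scalar agents whose average is stable on the scale of their own dynamics, (1) permits growth rates below $\lambda$. Our designs permit $\sqrt\lambda$, up to the factors above, and no design can always handle $3\sqrt\lambda$ (Corollary 11).

### 1.1 Relevant previous work

With integrator agents, the closed loop is a network of unit masses in which integral links are springs and proportional links are dampers. The closest results we know concern chains of this kind. In a continuum model, Hao and Barooah [5] found that symmetric gains leave the stability margin at order $N^{-2}$ if the two gain profiles are nearly constant or proportional. They reach order $N^{-1}$ through front–back asymmetry. Herman, Martinec and Veerman [6] also shorten transients with different, asymmetric Laplacians. Benefits of heterogeneous nodal damping are studied in [7]. Here all links are symmetric, no node has damping of its own, and the graph need not be a chain.

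Square-root speed-ups are familiar from lifted Markov processes [8,9] and from consensus with momentum [10]. Those schemes change the protocol, whereas we change only the weights of the PI law. Our lower bound on the settling time is an elementary analogue of the one in [9]. The main contribution is the matching construction.

Several ingredients are borrowed. The absorbers of Section 4.3 are tuned mass dampers [11]. We use greedy spanners [12], and sampling outside a protected subgraph as in spectral sparsification [13,14]. Section 5 uses the classical ground-state method for Hardy inequalities.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for the vector of ones, and $\Pi$ for the orthogonal projection onto $\mathbf 1^\perp$. The letter $C$ denotes absolute constants, and $C_d$ denotes constants depending only on a degree bound $d$. Both $a\lesssim b$ and $a=\tilde O(b)$ mean $a\le C_d(\log N)^Cb$.

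**Lemma 1** [15, Theorem 1.3]. *If $\mathcal M+\mathcal M^*\preceq0$ and $\|(\mathrm i\omega-\mathcal M)\xi\|\ge\kappa\|\xi\|$ for all $\omega\in\mathbb R$ and all $\xi$, then $\|e^{t\mathcal M}\|\le e^{\pi/2-\kappa t}$ for $t\ge0$.*

**Lemma 2** [16, Theorem 1.1]. *Let $X$ be a sum of independent random positive semidefinite matrices of order $k$, each at most $\delta\,\mathbb EX$. Then $X\succeq\frac12\mathbb EX$ with probability at least $1-ke^{-1/(8\delta)}$.*

### 2.1 Graphs and electrical networks

Let $\nabla_ex$ be the difference of $x$ across the edge $e$. The Laplacian with weights $w_e$ has quadratic form $\sum_ew_e|\nabla_ex|^2$, and $1/w_e$ is the *resistance* of $e$. If $P$ is a path from $i$ to $j$, then
$$|x_i-x_j|^2\le\Big(\sum_{e\in P}\frac1{w_e}\Big)\sum_{e\in P}w_e|\nabla_ex|^2.\tag{2}$$
A connected unweighted graph has $\lambda_2\ge4/N^2$. If two of its nodes are separated by $k$ disjoint cuts of at most $d$ edges each, their effective resistance is at least $k/d$ (the Nash-Williams inequality [17, Chapter 2]).

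**Lemma 3** [18]. *A multigraph with $k$ nodes and at least $17k/16$ edges has a cycle of at most $C\log(2k)$ edges.*

**Lemma 4.** *Let a multigraph on at most $N$ nodes have edge lengths $\ell_e$, and let $L$ be its Laplacian with weights $1/\ell_e$. Suppose that a subgraph joins the ends of every other edge $e$ by a path of length at most $\Lambda\ell_e$, where $\Lambda\ge1$. Add each other edge to it independently with probability $p$. With probability at least $0.9$, the resulting Laplacian is at least $pL/(C\Lambda\log N)$.*

**Proof.** Let $L_0$ and $L_e$ be the Laplacians of the subgraph and of the edge $e$. By (2), $L_e\preceq\Lambda L_0$. Put $\delta=1/\lceil8\ln(10N)\rceil$. Apply Lemma 2 to $L_0+(\delta/\Lambda)\sum_{e\text{ added}}L_e$, with $L_0$ split into $1/\delta$ equal terms. ∎

**Lemma 5.** *A connected graph $G$ of maximum degree $d$ has a spanning subgraph $G_1$ with $\lambda_2(G_1)\gtrsim\lambda_2(G)$ in which every connected set of $k$ nodes spans at most $9k/8+C_d\log N$ edges.*

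**Proof.** Scan the edges, and accept each one unless it closes a cycle of at most $C\log N$ accepted edges. By Lemma 3, any $k$ nodes span fewer than $17k/16$ accepted edges. Add each rejected edge independently with probability $p$, where $d^22^dp^{1/16}=1/2$.

The graph $G$ has at most $Nd^{2k}$ connected sets of $k$ nodes. Each spans $k/16$ or more added edges with probability at most $2^{dk}p^{k/16}$. With probability at least $0.9$, this happens for no set with $k\ge\log_2(20N)$. Smaller sets span at most $dk$ edges. Lemma 4 gives the bound on $\lambda_2$. ∎

## 3 Problem statement

We consider the network of [4] without open-loop coupling, as in the examples of that paper:
$$\dot x_i=A_ix_i+b_i+u_i,\qquad u_i=\sum_j\alpha_{ij}(x_j-x_i)+\sum_j\beta_{ij}\int_0^t(x_j-x_i)\,dt'.$$
Here $x_i\in\mathbb R^n$, the $b_i$ are constant, and the gains are symmetric. Let $L_P$ and $L_I$ be the Laplacians with weights $\alpha$ and $\beta$, and let $\hat A=\operatorname{diag}(A_i)$. Omitting factors $\otimes I_n$, the closed loop is
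$$\dot x=(\hat A-L_P)x+z+b,\qquad \dot z=-L_Ix,\qquad z(0)=0.\tag{3}$$
As in [4], *admissible consensus* means that, for every $x(0)$, the index $d_x=\|\Pi x\|$ tends to zero and the inputs stay bounded.

Fix a connected unweighted graph $G$ with Laplacian $L$, maximum degree $d$ and $\lambda=\lambda_2(L)\le1$.

**Definition 6.** A design $(\alpha,\beta)$ is *feasible* if its gains lie in $[0,1]$, vanish off the edges of $G$, and give a connected integral layer.

Bounds $\alpha\le\sigma$ and $\beta\le\sigma^2$ reduce to this case by rescaling time. The problem is to find how fast a feasible design can be, and which node dynamics it can tolerate.

## 4 Convergence analysis

We first define the settling time and relate it to heterogeneous agents. We then state the main result and construct the layers.

### 4.1 Error dynamics

Powers of $L_I$ are taken on $\mathbf 1^\perp$. For integrator agents ($A_i=0$), put $\bar x=\Pi x$ and $y=L_I^{-1/2}(z+\Pi b)$. Then
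$$\frac d{dt}\begin{bmatrix}\bar x\\y\end{bmatrix}=\mathcal M\begin{bmatrix}\bar x\\y\end{bmatrix},\qquad \mathcal M=\begin{bmatrix}-L_P&L_I^{1/2}\\-L_I^{1/2}&0\end{bmatrix}.$$
The quantity $\|\bar x\|^2+\|y\|^2$ has derivative $-2\bar x^TL_P\bar x$. Up to a constant factor, it is the disagreement part of the Lyapunov function in [4].

**Definition 7.** The *settling time* of a design is $\tau=\inf\{t:\|e^{t\mathcal M}\|\le1/2\}$.

For general agents with $\eta<0$, define
$$\nu=\max_i\|A_i\|,\qquad H=\nu+2\nu^2/|\eta|.$$

**Proposition 8.** *If $\eta<0$ and $H<1/(2\tau)$, then (3) achieves admissible consensus.*

**Proof.** As in [4], there is an equilibrium with all $x_i=-\Psi^{-1}\frac1N\sum_kb_k$ and $\sum_iz_i=0$. Split the deviation of $x$ from it orthogonally into a common part $x_0$ and a disagreement $\bar x$. Let $y$ be $L_I^{-1/2}$ times the deviation of $z$. Then
$$\dot x_0=\Psi x_0+\Psi_{12}\bar x,\qquad \tfrac d{dt}(\bar x,y)=\mathcal M(\bar x,y)+(\Psi_{21}x_0+\Psi_{22}\bar x,\,0),$$
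where each block $\Psi_{jk}$ of $\hat A$ has norm at most $\nu$. For $\operatorname{Re}s\ge0$,
$$\|(s-\Psi)^{-1}\|\le2/|\eta|,\qquad \|(s-\mathcal M)^{-1}\|\le\int_0^\infty\|e^{t\mathcal M}\|\,dt\le2\tau.$$
An eigenvector with such an eigenvalue $s$ would satisfy $\|(\bar x,y)\|\le2\tau H\|\bar x\|$, and so would vanish. The equilibrium is therefore exponentially stable. ∎

The next lemma says that a slow design has an oscillation that the proportional layer hardly sees.

**Lemma 9.** *Let $\gamma>0$, $M\ge1$ and $0<\varepsilon\le1/(16M)$. Suppose that $\lambda_2(L_I)\ge\gamma^2/M$, $\gamma L_P\preceq ML_I$ and $\tau>3/(\varepsilon\gamma)$. Then there are $\omega\in\mathbb R$ and complex vectors $x,v,p\perp\mathbf 1$ with*
$$L_Iv+L_Px=p-\mathrm i\omega x,\qquad |\omega|\ge\frac{\gamma}{2\sqrt M},\qquad \|p\|^2\le\varepsilon\omega^2,\tag{4}$$
$$\tfrac14\le\|x\|^2\le1,\qquad v^*L_Iv\ge\tfrac14,\qquad x^*L_Ix\le4\omega^2,\tag{5}$$
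$$x^*L_Px\le\varepsilon\gamma,\qquad \omega^2v^*L_Pv\le4\varepsilon\gamma.\tag{6}$$

**Proof.** By Lemma 1, there are $\omega$ and a unit vector $(x,y)$ such that $(p,q)=(\mathrm i\omega-\mathcal M)(x,y)$ has norm at most $\varepsilon\gamma$. Put $v=-L_I^{-1/2}y$. The first row is the equation in (4), and the second is $L_I^{1/2}x=q-\mathrm i\omega y$. Together they give
$$x^*p+q^*y=x^*L_Px+\mathrm i\omega(\|x\|^2-\|y\|^2).\tag{7}$$
The real part of (7) is the first bound in (6). Since $\mathrm i\omega v=x-L_I^{-1/2}q$, we get $\omega^2v^*L_Pv\le2\varepsilon\gamma+2M\varepsilon^2\gamma$, which gives the second.

Next,
$$(x,y)=L_I^{-1/2}(q-\mathrm i\omega y,\ \mathrm i\omega x-p+L_Px),$$
so $1\le\sqrt M(\varepsilon+|\omega|/\gamma)+\sqrt{M\varepsilon}$. This yields the inequalities in (4), and $\varepsilon\gamma\le|\omega|/8$. The imaginary part of (7) now shows that $\|x\|^2$ and $\|y\|^2=v^*L_Iv$ differ by at most $1/8$. The second row gives the last bound in (5). ∎

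### 4.2 Main result

**Theorem 10.** *Let $G$ be connected, with $N$ nodes, maximum degree $d$ and algebraic connectivity $\lambda\le1$.*

*i) Every feasible design whose Laplacians commute, and in particular every one with proportional layers, has $\tau\ge(\ln2)/\lambda$. The design $L_P=L_I=L$ has $\tau\le48/\lambda$.*

*ii) Every feasible design has $\tau\ge1/(2\sqrt\lambda)$.*

*iii) Some feasible design has $\tau\le C_d(\log N)^C/\sqrt\lambda$.*

*iv) If $G$ is a tree, of any degree, some feasible design has $\tau\le C/\sqrt\lambda$.*

**Proof.** Feasibility gives $L_P,L_I\preceq L$.

i) Take a common eigenvector in $\mathbf 1^\perp$ with $L_P$-eigenvalue $\lambda_2(L_P)\le\lambda$. It defines an invariant plane of $\mathcal M$ on which the norm decays no faster than $e^{-\lambda t}$. For $L_P=L_I=L$, use Lemma 9 with $\gamma=\lambda$, $M=1$ and $\varepsilon=1/16$. Its conclusion would give $\lambda/4\le x^*Lx\le\lambda/16$, which is impossible.

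ii) Start from $\bar x=0$ and $y=\zeta$, a unit eigenvector for $\lambda_2(L_I)$. Then $|\frac d{dt}\zeta^Ty|\le\sqrt{\lambda_2(L_I)}$. Hence, whatever $L_P$ is,
$$\tau\ge\frac1{2\sqrt{\lambda_2(L_I)}}.\tag{8}$$

Part iii) is proved in Sections 4.3 and 4.4, and part iv) in Section 5. ∎

**Corollary 11.** *The design in iii) achieves admissible consensus for all agents, of any dimension, with $\eta<0$ and $H\le\sqrt\lambda/(C_d\log^CN)$. For the design in iv), $H\le\sqrt\lambda/C$ suffices. Conversely, for every $G$ as in Theorem 10 there are scalar agents with $\eta<0$, $\max_iA_i=3\sqrt\lambda$ and $H\le36\sqrt\lambda$ for which every feasible design fails.*

**Proof.** The first two claims follow from Proposition 8.

For the converse, let $L\zeta=\lambda\zeta$ with $\zeta\ne0$, and choose the sign so that $S=\{i:\zeta_i>0\}$ has at most $N/2$ nodes. The positive part of $\zeta$ satisfies $\zeta_+^TL\zeta_+\le\zeta_+^TL\zeta=\lambda\|\zeta_+\|^2$. Set $A_i=a$ on $S$ and $A_i=-3a$ elsewhere. Then $\eta\le-2a$ and $H\le12a$.

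Take $a=3\sqrt\lambda$, and let $Q(s)=s^2I+s(L_P-\hat A)+L_I$. For every feasible design,
$$\zeta_+^TQ(\sqrt\lambda)\zeta_+\le(\lambda^{3/2}-\lambda)\|\zeta_+\|^2\le0.$$
Since $Q(s)\succ0$ for large $s$, there are $s\ge\sqrt\lambda$ and $\chi\ne0$ with $Q(s)\chi=0$. The scalar $\xi=\chi^T(x+z/s)$ obeys $\dot\xi=s\xi+\chi^Tb$, so it is unbounded for almost every $x(0)$. Admissible consensus would make $x$ bounded, because $\Psi<0$, and would then make $z=u+L_Px$ bounded. ∎

**Remark 12.**

- For the agents with values $a$ and $-3a$, condition (1) requires $a<\lambda$. Corollary 11 raises this to $\sqrt\lambda$, up to the stated factors. It does not contain (1), which allows $\|A_i\|$ to be large.
- Part ii) can be seen in $d_x$ alone. Let $A_i=0$ and $b=0$, and let $x(0)=\zeta$ be a unit eigenvector of $L$ for $\lambda$. Then $|\zeta^Tz|\le\sqrt\lambda$ and $\int_0^\infty x^TL_Px\,dt\le1/2$, so $d_x(t)\ge\zeta^Tx(t)\ge1-t\sqrt\lambda-\sqrt{\lambda t/2}$.
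- Every eigenvalue of $\mathcal M$ has real part at most $-(\ln2)/\tau$. Part ii), however, limits only the settling time and makes no claim about the asymptotic rate.

### 4.3 Control algorithm

The idea is to weaken some integral links, so that the links there stretch and their dampers dissipate energy. Where the graph has spare routes, small sets of nodes are almost detached and become tuned masses. Where it has none, it contains long thin parts, which receive weak links at all scales.

Put $\gamma=\sqrt\lambda$, so that $1\le1/\gamma<N$. Put also $h=8\log_2(2N)$, $K=48dh$ and $\Lambda=Ch^2$, with $C$ large.

**S1.** Take the subgraph $G_1$ of Lemma 5.

**S2.** Consider connected sets $S$ of $G_1$ with $|S|\le1/\gamma$.

- $S$ is a *bud* if exactly one edge leaves it.
- If exactly two edges leave $S$, call their inner endpoints the *gates*, and let $R(S)$ be one plus the effective resistance between the gates inside $S$. Then $S$ is a *strand* if $|S|\le KR(S)$.

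Choose a family of pairwise disjoint, non-adjacent buds and strands that maximizes $\sum|S|^2$. Call its members *pieces*, and let $J$ be the set of remaining nodes. Form a connected multigraph $\Gamma$ on $J$. Its edges are the *plain* edges of $G_1$ inside $J$, of length $1$, and the chosen strands, of length $|S|$.

**S3.** Build $\Gamma_0\subset\Gamma$, starting from all plain edges. Scan the strands by increasing size. Add $S$ unless its ends are already joined by a path of length at most $\Lambda|S|$. In that case call $S$ *spare*, and call that path its *bypass*.

Order $J$ by a depth-first search of $\Gamma_0$. Declare some spare strands *detached*, in such a way that:

(a) removing them reduces the Laplacian of $\Gamma$ by at most a factor $\tilde O(1)$;

(b) for every interval of the order and every $r\ge1$, the spare strands of size at most $r$ with an end in the interval have total size at most $Cr\log N$ plus four times the total size of the detached ones among them.

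Independent fair choices achieve both properties with positive probability. For (a), use Lemma 4. For (b), use the scalar case of Lemma 2 and a union bound over at most $N^3$ events.

**S4.** In each strand that is not detached, take a shortest path between the gates, its *spine*, and extend it to a spanning tree of the strand. The trees hanging from the spine are *twigs*. The *absorbers* are the twigs, together with one spanning tree of each bud and of each detached strand.

**S5.** Give plain edges $\alpha=\beta=1$. Give the two end edges of a spine with $m$ nodes $\alpha=1$ and $\beta=1/m$. Give the one or two attaching edges of an absorber with $m$ nodes
$$\alpha=\gamma m,\qquad\beta=\gamma^2m.$$
Weight the inside of each spine and absorber recursively. A tree with $m\ge2$ nodes has an edge that leaves at least $m/(2d)$ nodes on each side. Give it $\alpha=1$ and $\beta=1/m$, and repeat on both sides. All other gains are zero.

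Every link satisfies
$$\gamma\alpha_e\le\beta_e\le\alpha_e\le1.\tag{9}$$
Call the trees occurring in the recursion *clusters*. The recursion has depth $\tilde O(1)$. So a cluster with $m$ nodes has total resistance $\sum1/\beta_e\lesssim m$, and $\tilde O(1)$ edges of its spine or absorber leave it.

### 4.4 Analysis of the algorithm

**Lemma 13.** *The design satisfies $\lambda_2(L_I)\gtrsim\gamma^2$. In particular, it is feasible.*

**Proof.** See Appendix A.

Call a strand *fat* if a shortest path between its gates contains at most three quarters of its nodes. Given a scale $r\ge1$, call a piece *large* if $|S|>r$, and *small* otherwise. A piece is *active* if it is large, fat, detached or a bud. For $i\in J$ define
$$m(i)=1+\sum_{S\text{ small}}|S|,\qquad a(i)=\sum_{S\text{ active}}\min(|S|,r),$$
with one term for each edge from $i$ to such a piece. Extend $m$ and $a$ additively to sets $X\subset J$, and let $\partial X$ be the set of edges of $\Gamma_0$ leaving $X$. The next lemma says that active pieces are plentiful at every place and scale.

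**Lemma 14.** *There is $\Xi=\tilde O(1)$, with $\Xi\ge1$, such that for $1\le r\le1/(\Xi\gamma)$ and all $X\subset J$,*
$$m(X)\lesssim r|\partial X|+a(X).$$

**Proof.** See Appendix B.

**Proof of Theorem 10 iii).** By (9) and Lemma 13, the two matrix hypotheses of Lemma 9 hold with some $M=\tilde O(1)$. Let $\theta>0$ be a small number with $1/\theta=\tilde O(1)$, to be fixed at the end. Implied constants below do not depend on $\theta$. Suppose that $\tau>3/(\theta^6\gamma)$, and take $\omega,x,v,p$ from Lemma 9 with $\varepsilon=\theta^6$.

Put $r=\theta/|\omega|$. Since $L_I\preceq L_P$, (5) and (6) give $|\omega|\le4\theta^3$. Together with (4), this gives $1\le r\le1/(\Xi\gamma)$ for small $\theta$. By (4)–(6),
$$\mathcal E:=r^2x^*L_Ix+\theta^{-4}\Big(\frac{x^*L_Px+\omega^2v^*L_Pv}{\gamma}+\frac{\|p\|^2}{\omega^2}\Big)\le10\theta^2.$$
It suffices to show that $\|x\|^2\lesssim\mathcal E$, since this contradicts (5) for a suitable $\theta$. The quantity $\mathcal E$ is a sum of nonnegative node and edge terms. Write $\mathcal E(Z)$ for the terms of the nodes in $Z$ and of the edges meeting $Z$.

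*Step 1: cells.* Partition each spine and absorber into its maximal clusters of at most $r$ nodes, called *cells*. A cell is either the whole tree or has at least $r/(2d)$ nodes. By (2), every cell $Z$ satisfies
$$|Z|\max_{i,j\in Z}|x_i-x_j|^2\lesssim\mathcal E(Z).\tag{10}$$
Suppose that the edges leaving $Z$ satisfy
$$\beta_e\lesssim\alpha_e/r,\qquad \sum_e\alpha_e\lesssim|Z|/r.\tag{11}$$
Sum the equation in (4) over $Z$. Only these edges contribute to its left side, so the Cauchy–Schwarz inequality gives
$$\frac1{|Z|}\Big|\sum_{i\in Z}x_i\Big|^2\lesssim\sum_{i\in Z}\frac{|p_i|^2}{\omega^2}+\frac1{\omega^2r}\sum_e\alpha_e\big(|\nabla_ex|^2+r^{-2}|\nabla_ev|^2\big).$$
Here $1/(\omega^2r)\le1/(\gamma\theta^2)$ and $r^{-2}=\omega^2/\theta^2$. With (10), we obtain
$$|Z|\max_{i\in Z}|x_i|^2\lesssim\mathcal E(Z).\tag{12}$$

*Step 2: absorbers.* Every cell of an absorber $T$ satisfies (11). If $|T|\le r$, this follows from $\gamma\le1/r$. Otherwise the cell has at least $r/(2d)$ nodes and $\tilde O(1)$ leaving edges, each with $\alpha_e\le1$ and $\beta_e\le\alpha_e/r$.

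An attaching edge has $|T|\,|\nabla_ex|^2=\alpha_e|\nabla_ex|^2/\gamma\le\mathcal E(T)$. Hence, for each node $j$ to which $T$ is attached,
$$\sum_{i\in T}|x_i|^2+\min(|T|,r)|x_j|^2\lesssim\mathcal E(T).\tag{13}$$

*Step 3: large strands that are not detached.* The spine of such a strand $S$ has at least $R(S)\ge r/K$ nodes, so each of its cells $Z$ has $|Z|\gtrsim r$. If the twigs on $Z$ have at most $r$ nodes in total, then (11) and (12) hold.

Otherwise $\sum_T\min(|T|,r)\ge r$ over these twigs. Then (13) and (10) give (12), with $\sum_T\mathcal E(T)$ added on the right. The end edges of the spine satisfy $r|\nabla_ex|^2\le|\nabla_ex|^2/\gamma\le\mathcal E(S)$. So in both cases (13) holds with $S$ in place of $T$.

*Step 4: small strands that are not detached.* The spine and its end edges have total resistance $\tilde O(|S|)$. Any two nodes $i,j$ on this path, including its ends in $J$, therefore satisfy
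$$r^2|x_i-x_j|^2/|S|\lesssim\mathcal E(S).\tag{14}$$
With (13) for the twigs, this gives $\sum_{i\in S}|x_i|^2\lesssim|S||x_j|^2+\mathcal E(S)$ for either end $j$. If $S$ is fat, its twigs have at least $|S|/4$ nodes, so (13) and (14) also give $|S||x_j|^2\lesssim\mathcal E(S)$.

*Step 5: the remaining nodes.* Put $W=\sum_{i\in J}m(i)|x_i|^2$. Steps 2–4 show that
$$\|x\|^2\lesssim W+\mathcal E,\qquad \sum_{i\in J}a(i)|x_i|^2\lesssim\mathcal E.$$
In Lemma 14, large strands may be dropped from $\partial X$, since each contributes $r$ to $a(X)$. Apply the lemma to the sets $\{i\in J:|x_i|^2>t\}$ and integrate over $t>0$. With sums over the plain edges and small strands $e=ij$ of $\Gamma_0$,
$$W\lesssim r\sum_e\big||x_i|^2-|x_j|^2\big|+\mathcal E\lesssim\Big(\sum_e\frac{r^2|x_i-x_j|^2}{\ell_e}\Big)^{1/2}\Big(\sum_e\ell_e(|x_i|^2+|x_j|^2)\Big)^{1/2}+\mathcal E.$$
By (14) and the definition of $m$, the right side is $\tilde O(\sqrt{\mathcal EW}+\mathcal E)$. Thus $W\lesssim\mathcal E$, and $\|x\|^2\lesssim\mathcal E$. ∎

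## 5 Application to tree networks

The design procedure of [4] suggests a spanning tree for the integral layer. On trees, a different construction removes both the logarithms and the dependence on the degree.

Root a tree at $o$. Identify each node $i\ne o$ with the edge to its parent $i^-$, and let $w_i>0$ be its weight. Let $T_i$ be the subtree at $i$.

**Theorem 15.** *Let $\gamma>0$. Suppose that $\phi_o=0$, that $\phi_i>0$ for $i\ne o$, and that $F_i=w_i(\phi_i-\phi_{i^-})$ satisfies*
$$F_i\ge\sum_{k:\,k^-=i}F_k,\qquad F_i\ge\gamma^2\sum_{k\in T_i}\phi_k.\tag{15}$$
*Then there are gains $0<\beta_i\le w_i$ and $0<\alpha_i\le\sqrt{w_i}$ with $\tau\le10^8/\gamma$.*

**Proof.** Multiplying $(\alpha,\beta)$ by $(\gamma,\gamma^2)$ multiplies $\mathcal M$ by $\gamma$. After dividing $w$ by $\gamma^2$, we may therefore assume $\gamma=1$.

*The gains.* Define sets $\{o\}=V_{-1}\subset V_0\subset V_1\subset\cdots$, each from the root downwards. Let $a_j(i)$ be the nearest proper ancestor of $i$ in $V_j$. Put $i$ in $V_j$ if $i\in V_{j-1}$ or
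$$\phi_i-\phi_{a_j(i)}\ge2^{-j}F_i/\sqrt{w_i}.$$
The *level* $l=l(i)$ of $i\neq o$ is the first $j$ with $i\in V_j$. Set
$$R_i=\frac{\phi_i-\phi_{a_l(i)}}{F_i},\qquad \alpha_i=\frac{2^{-l}}{R_i},\qquad \frac1{\beta_i}=\frac1{w_i}+2^{-l/2}R_i.$$
Since $R_i\ge\max(1/w_i,\,2^{-l}/\sqrt{w_i})$, the gains obey the stated bounds, and
$$\alpha_i\le2\beta_i,\qquad R_i\alpha_i^2\le\alpha_i,\qquad R_i\beta_i^2\le4^l\alpha_i.\tag{16}$$

*Connectivity.* Define $\psi_o=0$ and $\psi_i-\psi_{i^-}=F_i/\beta_i$. We claim that
$$\psi_i-\psi_{a_j(i)}\le5(\phi_i-\phi_{a_j(i)})\qquad\text{if }-1\le j\le l(i).\tag{17}$$
Indeed, all nodes on the path $(a_j(i),i]$ have level at least $j$. For the nodes $k$ of a given level $l$ on this path, the paths $(a_l(k),k]$ are disjoint and lie inside it. The claim follows from $1+\sum_{l\ge0}2^{-l/2}<5$.

In particular $\psi\le5\phi$. For any vector $x$, the Cauchy–Schwarz inequality and (15) give
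$$\sum_i|x_i-x_o|^2\le\sum_i\psi_i\sum_{k\in(o,i]}\frac{\beta_k|\nabla_kx|^2}{F_k}\le5x^*L_Ix.$$
Thus $\lambda_2(L_I)\ge1/5$.

*Damping.* Suppose that $\tau>10^8$, and apply Lemma 9 with $M=5$ and $\varepsilon=3\cdot10^{-8}$. Put
$$f_i=\beta_i(v_i-v_{i^-})+\alpha_i(x_i-x_{i^-}),\qquad g_i=f_i-\sum_{k^-=i}f_k,\qquad E=\sum_i\frac{|f_i|^2}{\beta_i}.$$
By (4), $g_i=p_i-\mathrm i\omega x_i$, so $\|g\|\le2|\omega|$. Choose $j\ge0$ with $80|\omega|\le2^j<160|\omega|$, and let $\delta_i=\psi_i-\psi_{a_j(i)}$. Summation by parts gives
$$E=\sum_{i\in V_j\setminus\{o\}}\delta_i\frac{|f_i|^2}{F_i}+\sum_{i\notin V_j}\delta_i\Big(\frac{|f_i|^2}{F_i}-\sum_{k^-=i}\frac{|f_k|^2}{F_k}\Big).$$
In the first sum, $\delta_i\le5R_iF_i$, by (17) at the level of $i$. In the second, $\delta_i\le5\cdot2^{-j}F_i/\sqrt{\beta_i}$, by (17) and the definition of $V_j$.

By the Cauchy–Schwarz inequality and (15), the sum over $k$ is at least $|f_i-g_i|^2/F_i$. So the bracket is at most $2|f_i||g_i|/F_i$. Therefore
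$$E\le5B+10\cdot2^{-j}\sqrt E\,\|g\|,\qquad B=\sum_{i\in V_j\setminus\{o\}}R_i|f_i|^2,$$
and hence $E\le10B+100\cdot4^{-j}\|g\|^2\le10B+1/16$.

From (16) and (6), $B\le2\cdot4^jv^*L_Pv+2x^*L_Px\le(8\cdot160^2+2)\varepsilon$. Finally,
$$\tfrac14\le v^*L_Iv\le2E+4x^*L_Px\le\tfrac18+(160^3+44)\varepsilon<\tfrac14,$$
a contradiction. ∎

**Proof of Theorem 10 iv).** Take $w=1$, and choose $o$ so that every component of $G-o$ has at most $N/2$ nodes. A vector $x$ supported on one component has $\|\Pi x\|^2\ge\|x\|^2/2$. So the principal submatrix of $L$ on that component has least eigenvalue at least $\lambda/2$. On each component, let $\phi$ be the corresponding positive eigenvector. Then $F_i=\sum_{k\in T_i}(L\phi)_k$, and (15) holds with $\gamma^2=\lambda/2$. ∎

Theorem 15 also settles the design of spanning-tree layers under a budget on the total gain.

**Corollary 16.** *Let $G$ be any connected graph with $N\ge2$ nodes, and put $D^2=\min_o\frac1N\sum_i\operatorname{dist}(i,o)^2$. Consider the designs on $G$ with $\sum_e\alpha_e\le N$ and $\sum_e\beta_e\le N$ whose integral layer is a spanning tree. The infimum of their settling times lies between $D/3$ and $10^8D$.*

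**Proof.** Take a shortest-path tree from a minimizing $o$. Put $\phi_i=\operatorname{dist}(i,o)$ and $w_i=D^{-2}\sum_{k\in T_i}\phi_k$. Then $\sum w_i=N$, $\sum\sqrt{w_i}\le N$, and (15) holds with $\gamma=1/D$.

Conversely, root the integral tree so that each branch has at most $N/2$ nodes. Let $x_i$ be the depth of $i$ times an independent random sign assigned to its branch. Then $x^TL_Ix\le N$ and $\mathbb E\|\Pi x\|^2\ge\|x\|^2/2\ge ND^2/2$. So $\lambda_2(L_I)\le2/D^2$, and (8) applies. ∎

### 5.1 Illustrative example

Take the path $0,1,\dots,N-1$, with $N\ge4$ a power of two. Condition (15) holds with $o=0$, $w_i=1$, $\phi_i=i$ and $\gamma=1/N$. Let $s_i$ be the largest power of two dividing $i$. On the link $(i-1,i)$, the construction gives
$$\alpha_i=1,\qquad \beta_i=\frac1{1+s_i^{3/2}/\sqrt N}.$$
With all gains equal to one, the settling time is of order $N^2$. With these gains it is of order $N$, which is optimal. The proportional layer is unchanged, and every integral gain has been lowered.

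## 6 Conclusions

Under bounded link gains, choosing the two layers independently replaces the algebraic connectivity by its square root, both in the settling time and in the tolerated size of the node dynamics. No feasible design does better. The bounds match up to a constant on trees, and up to a polylogarithmic factor on graphs of bounded degree.

The constants are large and have not been optimized, so these are scaling laws rather than tuning rules. It remains open whether the logarithms and the degree dependence in Theorem 10 iii) are necessary. The effect of a fixed open-loop coupling is also open.

## Appendix A. Proof of Lemma 13

Let $x$ be real, and put $Q=\sum_{e\in\Gamma}|\nabla_ex|^2/\ell_e$. A strand $S$ that is not detached joins its ends through a resistance $\tilde O(|S|)$. So (2) and property (a) give $Q\lesssim x^TL_Ix$.

Let $\hat x$ agree with $x$ on $J$ and be harmonic in $G_1$ elsewhere. It is constant on each bud. On a strand with ends $j,k$, its energy is
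$$\frac{(x_j-x_k)^2}{R(S)+1}\le\frac{K(x_j-x_k)^2}{|S|}.$$
Hence $\|\Pi\hat x\|^2\le KQ/\lambda_2(G_1)\lesssim\gamma^{-2}x^TL_Ix$.

It remains to bound $\|x-\hat x\|$. Fix a piece $S$ and a neighbour $j\in J$. On a bud, $\hat x_i=x_j$. On a strand, the maximum principle gives
$$\sum_{i\in S}(\hat x_i-x_j)^2\le|S|(x_j-x_k)^2\le\gamma^{-2}(x_j-x_k)^2/|S|.$$
These terms sum to at most $\gamma^{-2}Q$.

In the integral layer, each $i\in S$ is joined to $j$ by a path with at most one attaching edge of an absorber. The other edges of this path have total resistance $\tilde O(1/\gamma)$. The attaching edge of an absorber with $m$ nodes is used by at most $m$ of these paths, and $m|\nabla_ex|^2=\gamma^{-2}\beta_e|\nabla_ex|^2$. By (2) and $|S|\le1/\gamma$,
$$\sum_{i\in S}(x_i-x_j)^2\lesssim\gamma^{-2}\sum_{e\text{ meeting }S}\beta_e|\nabla_ex|^2.$$
Summing over the pieces gives $\|x-\hat x\|^2\lesssim\gamma^{-2}x^TL_Ix$, and so $\|\Pi x\|^2\lesssim\gamma^{-2}x^TL_Ix$. ∎

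## Appendix B. Proof of Lemma 14

Take $\Xi\ge24h$. We begin with two observations.

First, a strand that is not fat has
$$R(S)\ge|S|/(2d).\tag{18}$$
Indeed, let a shortest path between its gates have $k>3|S|/4$ nodes. Among the first $k$ distance layers from one gate, at least $2k-|S|\ge|S|/2$ are single nodes. Each of these, except possibly the last layer, gives a cut of at most $d$ edges. The Nash-Williams inequality gives (18).

Second, every $i\in J$ of degree at most two in $G_1$ is adjacent to a large piece. Otherwise the union of $i$ and its adjacent pieces has at most $2r+1\le1/\gamma<N$ nodes, and one or two edges leave it. It is a bud or a strand, because resistances add in series. This contradicts the maximality in S2.

Now let $X\ne\emptyset$, and put $m=m(X)$ and $\Delta=r(|\partial X|+1)+a(X)$. We show that $m\lesssim\Delta$, with constants independent of $\Xi$. Suppose instead that $m/\Delta$ exceeds a sufficiently large quantity of the form $C_d(\log N)^C$.

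*Step 1: much of the weight lies on strands of one size.* Call a strand *regular* if it is small, is not fat, belongs to $\Gamma_0$, and has both ends in $X$. Every other small piece adjacent to $X$ is active, belongs to $\partial X$, or is spare.

The set $X$ is a union of at most $|\partial X|+1$ intervals of the depth-first order. So, by (b), these other small pieces have total size $\tilde O(\Delta)$. Consequently, all but $\tilde O(\Delta)$ of the edges of $G_1$ at $X$ lie inside $X$ or lead to regular strands.

Let $E$ count the regular strands and the plain edges inside $X$. By the second observation, $E\ge\frac32|X|-\tilde O(\Delta)$. Let $\hat X$ be the union of $X$ and the regular strands. It spans at least $|\hat X|-|X|+E$ edges. It has $\tilde O(\Delta)$ components, since $G_1$ is connected and only $\tilde O(\Delta)$ edges leave it. Lemma 5 gives $E-|X|\le|\hat X|/8+\tilde O(\Delta)$. As $|\hat X|\le m$, we get $|X|\le m/4+\tilde O(\Delta)$.

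Each regular strand is counted twice in $m$, so the regular strands have total size at least $3m/8-\tilde O(\Delta)$. Discard those lying on the bypass of a small spare strand adjacent to $X$. This removes a total size of at most $\Lambda\,\tilde O(\Delta)$, and leaves at least $m/4$. Hence, for some $\ell\le r$, there is a set $Y$ of remaining strands, with sizes in $[\ell,2\ell)$, such that
$$m\le h\ell|Y|.$$
In particular, $\Delta/r\le|Y|/20$.

*Step 2: deleting $Y$ leaves few components.* Consider the components of $\Gamma_0[X]-Y$. Call a component $B$ *exceptional* if it meets an edge of $\partial X$, is adjacent to a large piece, or has $m(B)>20h\ell$. There are at most $\Delta/r+|Y|/20\le|Y|/10$ of these.

Let $B$ be any other component. Every edge of $\Gamma_0$ leaving $B$ belongs to $Y$. A spare strand adjacent to $B$ is small, so its bypass avoids $Y$, and both its ends lie in $B$.

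Suppose that at most two ends of strands in $Y$ lie in $B$. Let $U$ be the union of $B$ and all its adjacent pieces. Then $U$ is connected, $|U|\le24h\ell\le1/\gamma<N$, and one or two edges leave it. With one edge, $U$ is a bud. With two, its gates are joined in series through a strand of $Y$. Then (18) gives $R(U)\ge\ell/(2d)\ge|U|/K$, so $U$ is a strand.

The set $U$ is adjacent to no other piece, so either case contradicts the maximality in S2. Thus $B$ contains at least three ends of strands in $Y$. The number of components is therefore at most $(\frac23+\frac1{10})|Y|$.

*Step 3: a short cycle.* Take a spanning tree of each component and delete its large strands, of which there are at most $\Delta/r\le|Y|/20$ in all. The remaining forest has total length at most $m$. Root its trees and work upwards, deleting an edge whenever its length plus the length remaining below it reaches $20h\ell$. This takes at most $|Y|/20$ deletions.

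We are left with at most $\frac{13}{15}|Y|$ trees, each of diameter less than $40h\ell$. Contract them. By Lemma 3, the edges of $Y$ contain a cycle with at most $Ch$ edges. It lifts to a cycle of $\Gamma_0$ that contains a strand of $Y$ and has length at most $\Lambda\ell$, provided the constant in $\Lambda$ is large enough. The last strand of this cycle to be added in S3 has size at least $\ell$, so it would have been declared spare. This contradiction proves $m\lesssim\Delta$.

It remains to remove the extra term $r$ from $\Delta$. If $\partial X\ne\emptyset$, or if $X$ is adjacent to a large piece, then $r\le r|\partial X|+a(X)$. Otherwise $X=J$ and all pieces are small. Then $m\ge N\ge\Xi r$, and the term is absorbed by choosing $\Xi=\tilde O(1)$ large enough. ∎
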